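\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[Full splitting of the forward-backward penalty scheme]{Full splitting of the forward-backward penalty scheme: convergence without averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the inclusion
$$\sum_{i=1}^m\big(A_ix+\nabla\varphi_i(x)\big)+N_C(x)\ni0$$
in a real Hilbert space, where the $A_i$ are maximal monotone, the $\varphi_i$ are smooth and convex, and $C$ is the common zero set of several smooth and nonsmooth convex penalties. Czarnecki, Noun and Peypouquet treated the case where all the nonsmooth terms share one resolvent, and conjectured that their theorems survive when this resolvent is split in two. We allow any number of resolvents. We prove that the iterates themselves converge weakly, without compactness and without continuity of the nonsmooth terms, for a class of operators that contains the subdifferentials and their sums with cocoercive operators. For regular parameters and convex potentials, the last iterate obeys the rates known for the unsplit scheme. With square-summable steps, the conjectured convergence of the iterates holds in every case but one, and in that case we give a counterexample.
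\end{abstract}

\maketitle

\section{Introduction}

In 1979, G. Passty \cite{Pas} showed that a zero of a maximal monotone sum $A_1+\dots+A_m$ on a real Hilbert space $\H$ can be found by using one operator at a time. If $(\lambda_n)\in\ell^2\setminus\ell^1$, the weighted averages of the sequence
\begin{equation}\label{passty}
x_{n+1}=(I+\lambda_nA_m)^{-1}\cdots(I+\lambda_nA_1)^{-1}x_n
\end{equation}
converge weakly to such a zero, if there is one. Averaging is needed for a plane rotation. On the other hand, R. Bruck \cite{Bru} had proved that the flow of a subdifferential with a zero, or of any demipositive operator, converges weakly without it. For \eqref{passty} with $m$ subdifferentials in infinite dimension, convergence of the iterates was obtained in 2026 by N. Pischke \cite[Theorem 1.4]{Pis}, under a Lipschitz-type bound that excludes indicator functions.

\subsection*{Penalization}
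In 2010, H. Attouch and M.-O. Czarnecki \cite{AC} enforced a constraint $C=\Psi^{-1}(0)$, with $\Psi\ge0$ convex, by adding a term $\beta(t)\partial\Psi$ to the flow. Their system has been discretized implicitly \cite{ACP1}, explicitly \cite{Pey} and semi-implicitly \cite{ACP2,NP}, under the summability condition
\begin{equation}\label{AC}
\sum_{n\ge1}\lambda_n\beta_n\Big[\Psi^*\Big(\frac q{\beta_n}\Big)-\sigma_C\Big(\frac q{\beta_n}\Big)\Big]<\infty\qquad\text{for all }q\in N_C(\H).
\end{equation}
M.-O. Czarnecki, N. Noun and J. Peypouquet \cite{CNP} unified these schemes. For $\Psi=\psi+g$, with $\varphi$ and $\psi$ smooth and $\beta_n\to\infty$, they studied
\begin{equation}\tag{SFBP}
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial g)^{-1}\big(x_n-\lambda_n\nabla\varphi(x_n)-\lambda_n\beta_n\nabla\psi(x_n)\big).
\end{equation}
Their hypothesis $(\mathrm H_0)$ asks that $A+\nabla\varphi+N_C$ be maximal monotone and have a zero, that \eqref{AC} hold, and that
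$$\textstyle\sum\lambda_n=\infty,\qquad\sum L_\varphi\lambda_n^2<\infty,\qquad\limsup L_\psi\lambda_n\beta_n<2,$$
where $L_h$ is the Lipschitz constant of $\nabla h$. They obtain weak convergence in average, and strong convergence under strong monotonicity. When $A=\partial f$, they obtain weak convergence of $(x_n)$ in three cases \cite[Theorem 3]{CNP}:
\begin{itemize}
\item[(i)] $\liminf\lambda_n\beta_n>0$, and $f+\varphi$ or $\Psi$ is boundedly inf-compact;
\item[(ii)] $\liminf\lambda_n\beta_n>0$, $(\lambda_n)$ is bounded, and $\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}$;
\item[(iii)] $\Psi\equiv0$.
\end{itemize}

\subsection*{Full splitting}
The resolvent in (SFBP) may be out of reach even when those of $A$ and $\partial g$ are explicit. For this reason the scheme
\begin{equation}\tag{SFBBP}
x_{n+1}=(I+\lambda_n\beta_n\partial g)^{-1}(I+\lambda_nA)^{-1}\big(x_n-\lambda_n\nabla\varphi(x_n)-\lambda_n\beta_n\nabla\psi(x_n)\big)
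\end{equation}
is proposed in \cite[Section 2.4]{CNP}, with the conjecture that the same results hold.

We study the composition of any number $m$ of steps of type (SFBP). This includes \eqref{passty}, (SFBP) and (SFBBP). The main result, Theorem \ref{weak}, gives weak convergence of the whole sequence for every $m$, and it also covers operators that have no potential. Theorem \ref{rates} adds last-iterate rates. Corollary \ref{conj} and Theorem \ref{counter} determine which of the conjectured statements on the convergence of the iterates are true.

The proof of case (ii) in \cite{CNP} rests on an energy that almost decreases along the iterates. This approach meets an obstacle under splitting: the limit cycles of three projections already fail to minimize any universal functional \cite{BCC}. We use two comparisons instead. For subdifferentials, we compare the iterates with an exact proximal sequence for larger functions, restarted a fixed time earlier. Restarting an exact trajectory is an idea from the theory of almost-orbits, see \cite{AP}. For other operators, we compare the interpolated iterates with their own time translates, as is classically done for contraction semigroups \cite{Bre}. In both arguments, changing the parameters by a bounded factor costs only a summable error.

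\subsection*{Organization of the paper}
Section \ref{S:main} contains the hypotheses and the statements. Section \ref{S:comp} relates them to earlier work, and Section \ref{S:ill} applies them to a control problem. The theorems are proved in Section \ref{S:proofs}.

\section{Main results}\label{S:main}

We write $\Gamma_0(\H)$ for the proper lower semicontinuous convex functions, $F^*$ for the Fenchel conjugate, and $\prox_F=(I+\partial F)^{-1}$. The indicator function, support function, normal cone and projection associated with $C$ are $\delta_C$, $\sigma_C$, $N_C$ and $P_C$. A function is \emph{boundedly inf-compact} if the bounded subsets of its sublevel sets are relatively compact. The notation $c_n\asymp c_n'$ means that $c_n/c_n'$ stays between two positive constants.

\subsection{Assumptions}
For $i=1,\dots,m$, let $A_i$ be maximal monotone, let $\varphi_i,\psi_i:\H\to\R$ be convex with Lipschitz gradients, and let $g_i\in\Gamma_0(\H)$. Assume $\psi_i\ge0$ and $g_i\ge0$, and set
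$$\Psi_i=\psi_i+g_i,\qquad\Psi=\sum_i\Psi_i,\qquad C=\Psi^{-1}(0),$$
$$T_i=A_i+\nabla\varphi_i,\qquad\T=\sum_iT_i+N_C,\qquad S=\T^{-1}(0).$$
Given positive sequences $(\lambda_n)$ and $(\beta_n)$, put $\gamma_n=\lambda_n\beta_n$, $\tau_0=0$ and $\tau_n=\lambda_1+\dots+\lambda_n$. The \emph{cyclic forward-backward penalty algorithm} starts from $x_1\in\H$. It sets $x_n^0=x_n$, computes
\begin{equation}\tag{CFBP}
x_n^i=(I+\lambda_nA_i+\gamma_n\partial g_i)^{-1}\big(x_n^{i-1}-\lambda_n\nabla\varphi_i(x_n^{i-1})-\gamma_n\nabla\psi_i(x_n^{i-1})\big)
\end{equation}
for $i=1,\dots,m$, and sets $x_{n+1}=x_n^m$. We assume that these points exist. This is automatic under full splitting, that is, when $A_i=0$ or $g_i=0$ for each $i$.

The blocks evaluate their penalties at different points. The function that accounts for this is
$$\Theta_n(z)=\gamma_n\Psi_m(z)+\sum_{i<m}\min_{y\in\H}\big\{\gamma_n\Psi_i(y)+\|y-z\|^2\big\}.$$
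For $q\in N_C(\H)$ let $\eps_n(q)=\Theta_n^*(\lambda_nq)-\sigma_C(\lambda_nq)$. This is nonnegative, since $\Theta_n$ vanishes on $C$. Our hypothesis (H) has four parts:
\begin{itemize}
\item[i)] there are $u\in C$, $w_i\in T_iu$ and $p\in N_C(u)$ with $w_1+\dots+w_m+p=0$;
\item[ii)] $\sum_n\eps_n(tp)<\infty$ for this $p$ and every $t>0$;
\item[iii)] $\sum_n\lambda_n=\infty$, $\ \inf_n\beta_n>0$, and $\Lambda:=\sup_{n,i}(\lambda_nL_{\varphi_i}+\gamma_nL_{\psi_i})<2$;
\item[iv)] if $m\ge2$, then $\sum_n\lambda_n^2<\infty$.
\end{itemize}
We say that $(\mathrm H^+)$ holds if, in addition, $\T$ is maximal monotone and $\sum_n\eps_n(q)<\infty$ for all $q\in N_C(\H)$. Finitely many iterations may be discarded before checking these conditions.

\subsubsection*{On Part ii)}
Suppose that $g_i=0$ for $i<m$, as in (SFBP) and (SFBBP). Inequality \eqref{F3} below gives $\gamma_n\psi_i(z)\le2\gamma_n\psi_i(y)+2\|y-z\|^2$, so that
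$$\tfrac12\gamma_n\Psi\le\Theta_n\le\gamma_n\Psi .$$
As $N_C(\H)$ is a cone, the summability required in $(\mathrm H^+)$ is then \emph{equivalent} to \eqref{AC}.

Several nonsmooth penalties can be checked one at a time. Let $C_i=\Psi_i^{-1}(0)$, and suppose that $q=\sum q_i$ with $q_i\in N_{C_i}(z)$ for some $z\in C$. Conjugating each term of $\Theta_n$ gives
$$\eps_n(q)\le\sum_i\gamma_n\Big[\Psi_i^*\Big(\frac{q_i}{\beta_n}\Big)-\sigma_{C_i}\Big(\frac{q_i}{\beta_n}\Big)\Big]+\frac{\lambda_n^2}4\sum_{i<m}\|q_i\|^2 .$$

\subsubsection*{On Part iv)}
This condition is absent from $(\mathrm H_0)$ when $L_\varphi=0$, but it cannot be omitted after splitting. In $\R^2$, take $\varphi=\psi=0$, $C=\R\times\{0\}$, $g=\delta_C$, $\lambda_n=1$, and $A=\nabla f$ with $f(s,t)=\frac12(s-t)^2-t$. Then $(\mathrm H_0)$ holds and $S=\{0\}$. Yet (SFBBP) maps $(s,0)$ to $(\frac{2s+1}3,0)$, so it converges to $(1,0)$.

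\subsection{Convergence results}
A monotone operator $A$ has \emph{property} (D) if
$$a\in Az,\quad a_k\in Az_k,\quad z_k\rightharpoonup\bar z,\quad\la a_k-a,z_k-z\ra\to0\qquad\Longrightarrow\qquad a\in A\bar z .$$
This is a form of Bruck's demipositivity, imposed at every point of the graph. It holds for $A=\partial f$, because $f(z_k)-f(z)-\la a,z_k-z\ra\le\la a_k-a,z_k-z\ra$ forces $\bar z$ to minimize $f-\la a,\cdot\ra$. It holds for a cocoercive $A:\H\to\H$, because then $a_k\to a$ and the graph is sequentially weak-strong closed. It passes to sums, because the inner product splits into nonnegative terms.

Throughout, $(x_n)$ is generated by (CFBP).

\begin{thm}\label{ergodic}
Under $(\mathrm H^+)$, the averages $z_n=\tau_n^{-1}\sum_{k\le n}\lambda_kx_k$ and $\widehat z_n=\tau_n^{-1}\sum_{k\le n}\lambda_kx_{k+1}$ converge weakly to the same point of $S$.
\end{thm}

\begin{thm}\label{strong}
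Under {\rm(H)}, the sequence $(x_n)$ converges strongly to a point of $S$ in each of the following cases:
\begin{itemize}
\item[(a)] some $A_i$ is strongly monotone, or some $\varphi_i$ is strongly convex;
\item[(b)] all the $A_i$ have property {\rm(D)}, and for some $i$ either $g_i$ is boundedly inf-compact or $A_i=\partial f_i$ with $f_i$ boundedly inf-compact.
\end{itemize}
\end{thm}

Call a positive sequence $(c_n)$ \emph{tempered} if there are $\delta>0$ and $\kappa\ge1$ such that
$$c_n\le\kappa c_k\qquad\text{whenever }k\le n\text{ and }\tau_n-\tau_k\le\delta .$$
A sufficient condition is
\begin{equation}\label{growth}
c_{n+1}-c_n\le K\lambda_{n+1}c_{n+1}.
\end{equation}
Indeed, with $\delta=1/(2K)$ it gives $c_k\ge c_n\prod_{j=k+1}^n(1-K\lambda_j)\ge c_n/2$. Unlike \eqref{growth}, temperedness is preserved under $\asymp$. If $\inf n\lambda_n>0$, then $\tau_n-\tau_k\le1$ bounds $n/k$, so every sequence $c_n\asymp n^b$ with $b\in\R$ is tempered.

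\begin{thm}\label{weak}
Under {\rm(H)}, the sequence $(x_n)$ converges weakly to a point of $S$ in each of the following cases:
\begin{itemize}
\item[(a)] $A_i=\partial f_i$ with $f_i\in\Gamma_0(\H)$ for all $i$, the sequence $(\beta_n)$ is tempered and, if $m\ge2$, so is $(1/\lambda_n)$;
\item[(b)] all the $A_i$ have property {\rm(D)}, $\lambda_n\to0$, and $(\lambda_n)$, $(\beta_n)$ and their reciprocals are tempered.
\end{itemize}
\end{thm}

The conditions on the parameters in (a) and (b) hold whenever $\lambda_n\asymp n^{-a}$ and $\beta_n\asymp n^b$ with $0<a\le1$. In (b), cocoercive operators may also be treated by forward steps, see Remark \ref{coco}.

\begin{thm}\label{rates}
Let {\rm(H)} hold with $A_i=\partial f_i$, and set $\Phi_i=f_i+\varphi_i$ and $\Phi=\sum_i\Phi_i$. Assume that $(\lambda_n)$ is nonincreasing, that $(\beta_n)$ is nondecreasing, and that both $c_n=\lambda_n$ and $c_n=\gamma_n$ satisfy
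\begin{equation}\label{regular}
c_{n+1}-c_n=O(c_n/n),\qquad c_{n+2}-2c_{n+1}+c_n=O(c_n/n^2).
\end{equation}
Then $\|x_{n+1}-x_n\|=o(1/n)$, $\|x_n^i-x_n\|=o(n^{-1/2})$ for every $i$, and
$$\Big|\sum_i\Phi_i(x_n^i)-\min_C\Phi\Big|=o\Big(\frac1{n\lambda_n}\Big),\qquad\sum_i\Psi_i(x_n^i)=o\Big(\frac1{n\lambda_n\beta_n}\Big).$$
\end{thm}

Each function is evaluated at the output of its own block, since it may be infinite at the other points of the cycle.

\subsection{The forward-backward-backward algorithm}

\begin{cor}\label{conj}
Let $(x_n)$ be generated by {\rm(SFBBP)}. Assume $(\mathrm H_0)$, $\inf\beta_n>0$ and $(\lambda_n)\in\ell^2$. Then $(z_n)$ and $(\widehat z_n)$ converge weakly to a point of $S$. If $A$ is strongly monotone or $\varphi$ is strongly convex, $(x_n)$ converges strongly to it. If $A=\partial f$, then $(x_n)$ converges to it strongly in case {\rm(i)} and weakly in case {\rm(iii)}. It also converges weakly in case {\rm(ii)} if $(\lambda_n\beta_n)$ is bounded, which is automatic when $\psi\not\equiv0$.
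\end{cor}

\begin{proof}
Take $m=2$, with $(A_i,\varphi_i,\psi_i,g_i)$ equal to $(A,\varphi,\psi,0)$ and then to $(0,0,0,g)$. Then $(\mathrm H^+)$ holds, and Theorems \ref{ergodic} and \ref{strong}(a) apply. Since $\varphi$ and $\psi$ are bounded on bounded sets, case (i) falls under Theorem \ref{strong}(b). In case (ii), $(\beta_n)$ satisfies \eqref{growth} and $1/\lambda_n\asymp\beta_n$, so Theorem \ref{weak}(a) applies. If $\psi\not\equiv0$, then $L_\psi>0$ and $(\mathrm H_0)$ bounds $\lambda_n\beta_n$. Case (iii) is Theorem \ref{weak}(a) with $m=1$ and $\beta_n=1$.
\end{proof}

In the remaining case the conjecture is false.

\begin{thm}\label{counter}
There exist a separable Hilbert space $\H$, a closed hyperplane $C$, a function $f\in\Gamma_0(\H)$ and a nonincreasing sequence $(\lambda_n)\in\ell^2\setminus\ell^1$ with $\inf\lambda_ne^{\tau_n}>0$, such that $\partial f+N_C$ is maximal monotone and has a zero, while some sequence satisfying
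$$x_{n+1}=P_C(I+\lambda_n\partial f)^{-1}x_n$$
does not converge weakly.
\end{thm}

This is (SFBBP) with $\varphi=\psi=0$ and $g=\delta_C$. For $\beta_n=e^{\tau_n}$, both $(\mathrm H_0)$ and (ii) hold, so the unsplit scheme converges on the same data. In particular, the condition on $(1/\lambda_n)$ cannot be removed from Theorem \ref{weak}. We do not claim that it is necessary for every individual step sequence.

\section{Comparison with earlier methods}\label{S:comp}

\subsection{The unsplit scheme}
For $m=1$, Theorems \ref{ergodic}--\ref{weak} contain the statements of \cite[Theorems 1--3]{CNP} on the convergence of the iterates and their averages, without any $\ell^2$ condition. Theorem \ref{weak}(a) also dispenses with the maximality of $\T$, the lower bound on $\lambda_n\beta_n$ and the upper bound on $\lambda_n$. The convergence of the values in cases (ii) and (iii) of \cite{CNP} is recovered here only for the parameters of Theorem \ref{rates} with $\inf n\lambda_n>0$.

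For operators that are neither subdifferentials nor strongly monotone, the conclusions of \cite{ACP1,ACP2,BC,CNP} are ergodic. Theorem \ref{weak}(b) therefore goes beyond them already for $m=1$. The inertial scheme of Qu, Staudigl and Peypouquet \cite{QSP} keeps the joint resolvent. It converges in average, and strongly with the help of a Tikhonov term.

Bo\c t, Chenchene, Csetnek and Hulett \cite[Theorem 2.3]{BCCH} prove the two rates for the values in Theorem \ref{rates} when $m=1$, $\gamma_n$ is constant and $\lambda_n=c(n+n_0)^{-a}$. They use a local form of \eqref{AC} for $a=1$, and a H\"olderian error bound for $a<1$. Theorem \ref{rates} needs no error bound, and shows that splitting does not affect the order of these rates.

\subsection{Passty's algorithm}
Without smooth terms or penalties, take $\beta_n=1$ and $p=0$. Theorem \ref{weak} and criterion \eqref{growth} give the following.

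\begin{cor}
Assume that $A_1+\dots+A_m$ has a zero, that $(\lambda_n)\in\ell^2\setminus\ell^1$, and that $(1/\lambda_{n+1}-1/\lambda_n)$ is bounded. If all the $A_i$ have property {\rm(D)}, the sequence \eqref{passty} converges weakly to a zero of the sum.
\end{cor}

Pischke's theorem \cite{Pis} allows all steps in $\ell^2\setminus\ell^1$ and holds in Hadamard spaces, but it restricts the functions. The corollary restricts the steps and allows every function in $\Gamma_0(\H)$. By Theorem \ref{counter}, the two restrictions cannot both be lifted. Last-iterate rates without penalization, for smooth or Lipschitz summands, are given in \cite{CD}.

\subsection{Split penalty schemes}
The closest predecessor is \cite{ACP1}, which has no forward step. It gives ergodic convergence for several operators, and weak convergence for one subdifferential and one penalty. Nimana and Petrot \cite{NiP} combine several resolvents with a single-valued penalty operator. Theorems \ref{ergodic} and \ref{strong} follow the pattern of these works. The new arguments are those for Theorems \ref{weak}, \ref{rates} and \ref{counter}.

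\section{An illustration: sparse control with an energy budget}\label{S:ill}

We modify the example of \cite[Section 4]{CNP} by turning the energy cost into a constraint, which removes strong convexity. Let the state be $y=\mathcal Kv+y_0$, where $\mathcal K$ is a bounded linear operator on $L^2(0,1)$. For $r>0$, consider
$$\min\Big\{\tfrac12\|y-\bar y\|_{L^2}^2+\|v\|_{L^1}\ :\ y=\mathcal Kv+y_0,\ \ |v|\le1\text{ a.e.},\ \ \|v\|_{L^2}\le r\Big\}.$$
On pairs $(v,y)$, take $m=3$, $\varphi_1=\frac12\|y-\bar y\|^2$ and $\psi_1=\frac12\|y-\mathcal Kv-y_0\|^2$. Let $f_1=\|v\|_{L^1}$, and let $f_2,f_3$ be the indicators of the two constraints on $v$. All other terms are zero. One iteration consists of a gradient step, a soft thresholding, a truncation and a rescaling.

A solution $(v,y)$ exists by weak compactness. After eliminating $y$, every term except $f_2$ is continuous at $v=0$. The sum rule then gives (H) i), with $p=(\mathcal K^*(y-\bar y),\bar y-y)$. Since $\Psi\ge\frac12\operatorname{dist}(\cdot,C)^2$, condition \eqref{AC} holds when $\sum\lambda_n/\beta_n<\infty$. Choose $\lambda_n=n^{-a}$ with $\frac12<a\le1$, and a constant $\gamma_n<2/(1+\|\mathcal K\|^2)$. The iterates converge weakly to an optimal pair, and the objective error of Theorem \ref{rates} is $o(n^{a-1})$.

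\section{Proofs}\label{S:proofs}

The letter $K$ denotes a constant that is independent of the iteration indices and may change from line to line. We use the following classical lemma \cite{Opi,Pas}.

\begin{lem}\label{opial}
Let $Z\subset\H$ be nonempty, and assume that $\|x_n-z\|$ converges for every $z\in Z$. If all weak cluster points of $(x_n)$, respectively of $(\widehat z_n)$, lie in $Z$, then that sequence converges weakly to a point of $Z$.
\end{lem}

Let $h$ be convex with $L$-Lipschitz gradient. Convexity and the descent lemma give
\begin{equation}\label{F1}
\la\nabla h(x),z-y\ra\le h(z)-h(y)+\tfrac L2\|x-y\|^2 .
\end{equation}
The $1/L$-cocoercivity of $\nabla h$ \cite{BH} and Young's inequality give
\begin{equation}\label{F2}
\la\nabla h(x)-\nabla h(z),x-z-d\ra\ge-\tfrac L4\|d\|^2 .
\end{equation}
If $h\ge0$, the descent lemma also gives
\begin{equation}\label{F3}
\|\nabla h(y)\|^2\le2Lh(y),\qquad\text{and hence}\qquad h(x)\le2h(y)+L\|x-y\|^2 .
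\end{equation}

\subsection{The basic estimate}
Take any $u\in C$, $w_i\in T_iu$ and $p\in N_C(u)$, and let $w=p+\sum w_i$. Subtract from $\varphi_i$ its tangent affine function at $u$, and add $\nabla\varphi_i(u)$ to $A_i$. When $A_i=\partial f_i$, this means adding that affine function to $f_i$. The iterates, the $T_i$, the $\Phi_i$ and all hypotheses are unchanged. We may thus assume
$$\varphi_i\ge0=\varphi_i(u),\qquad w_i\in A_iu .$$
Then $h_n^i=\lambda_n\varphi_i+\gamma_n\psi_i$ is nonnegative, vanishes at $u$, and has a $\Lambda$-Lipschitz gradient. The algorithm reads
\begin{equation}\label{step}
r_n^i:=x_n^{i-1}-x_n^i=\nabla h_n^i(x_n^{i-1})+\lambda_na_n^i+\gamma_nb_n^i,\qquad a_n^i\in A_ix_n^i,\quad b_n^i\in\partial g_i(x_n^i).
\end{equation}
Let $R_n=\sum_i\|r_n^i\|^2$. Any two of the points $x_n^0,\dots,x_n^m$ are at distance at most $\sqrt{mR_n}$. Set
\begin{gather*}
\pi_n^i=\la a_n^i-w_i,x_n^i-u\ra+\varphi_i(x_n^i),\qquad s_n=\lambda_n\la p,x_{n+1}-u\ra,\qquad\rho_n=(m-1)\lambda_n^2,\\
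P_n=R_n+\sum_i\big[\lambda_n\pi_n^i+\gamma_n\Psi_i(x_n^i)\big],\qquad Q_n=P_n+|s_n|+\rho_n .
\end{gather*}
Both terms of $\pi_n^i$ are nonnegative. Since $\sigma_C(p)=\la p,u\ra$, Fenchel's inequality gives, for $t>0$,
\begin{equation}\label{fenchel}
ts_n\le\Theta_n(x_{n+1})+\eps_n(tp)\le\gamma_n\sum_i\Psi_i(x_n^i)+m^2R_n+\eps_n(tp).
\end{equation}

\begin{lem}\label{basic}
If $\Lambda<2$, there are $\eta,t,K>0$ such that, for all $n$,
$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+\eta Q_n\le K\big(\eps_n(tp)+\rho_n\big)+2\lambda_n\la w,u-x_{n+1}\ra .$$
\end{lem}

\begin{proof}
Choose $\eta\in(0,1)$ with $1-\Lambda(1+\eta)/2\ge2\eta$. By \eqref{F1} and \eqref{F2}, the number $\la\nabla h_n^i(x_n^{i-1}),x_n^i-u\ra$ is bounded below both by $h_n^i(x_n^i)-\frac\Lambda2\|r_n^i\|^2$ and by $-\frac\Lambda4\|r_n^i\|^2$. Combine these bounds with weights $\eta$ and $1-\eta$. Since $\la b_n^i,x_n^i-u\ra\ge g_i(x_n^i)$, we get
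$$\la r_n^i,x_n^i-u\ra\ge\eta\big[\lambda_n\pi_n^i+\gamma_n\Psi_i(x_n^i)\big]-\tfrac{\Lambda(1+\eta)}4\|r_n^i\|^2+\lambda_n\la w_i,x_n^i-u\ra .$$
Insert this in $\|x_n^i-u\|^2-\|x_n^{i-1}-u\|^2=-\|r_n^i\|^2-2\la r_n^i,x_n^i-u\ra$ and sum over $i$:
$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+2\eta P_n\le2\lambda_n\la w,u-x_{n+1}\ra+2s_n+2\lambda_n\sum_{i<m}\la w_i,x_{n+1}-x_n^i\ra .$$
By Young's inequality, the last term is at most $\frac\eta2P_n+K\rho_n$. With $t=6m^2/\eta$, inequality \eqref{fenchel} gives
$$2s_n+|s_n|\le3\max(s_n,0)\le\tfrac\eta2P_n+\tfrac3t\eps_n(tp).$$
The lemma follows.
\end{proof}

From now on, unless stated otherwise, $u$, $w_i$ and $p$ are those of (H), so that $w=0$. Let
$$S_0=\{z\in C:\ p\in N_C(z)\text{ and }w_i\in T_iz\text{ for all }i\}.$$
Then $u\in S_0\subset S$.

\begin{prop}\label{fejer}
Assume {\rm(H)}.
\begin{itemize}
\item[i)] $\|x_n-z\|$ converges for every $z\in S_0$, and for every $z\in S$ under $(\mathrm H^+)$.
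\item[ii)] $\sum Q_n<\infty$. In particular, $x_n^i-x_n\to0$ and $\liminf Q_n/\lambda_n=0$.
\item[iii)] Let all the $A_i$ have property {\rm(D)}. If $n_k\to\infty$, $Q_{n_k}/\lambda_{n_k}\to0$ and $x_{n_k}\rightharpoonup\bar x$, then $\bar x\in S_0$.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma \ref{basic} at $z$, with $w=0$. Its right-hand side is summable, which gives i). The case $z=u$ gives ii).

In iii) we have $x_{n_k}^i\rightharpoonup\bar x$ and $\pi_{n_k}^i\to0$. Also $\Psi_i(x_{n_k}^i)\to0$, because $\inf\beta_n>0$. By weak lower semicontinuity, $\bar x\in C$ and $\varphi_i(\bar x)=0$, so $\nabla\varphi_i(\bar x)=0$. Property (D) gives $w_i\in A_i\bar x$. Finally, $s_{n_k}/\lambda_{n_k}\to0$ gives $\la p,\bar x\ra=\sigma_C(p)$, that is, $p\in N_C(\bar x)$.
\end{proof}

\subsection{Ergodic and strong convergence: proofs of Theorems \ref{ergodic} and \ref{strong}}
Assume $(\mathrm H^+)$, and let $w'\in\T u'$. Summing Lemma \ref{basic} for this pair yields $2\tau_n\la w',u'-\widehat z_n\ra\ge-K$. Hence every weak cluster point $\bar z$ of $(\widehat z_n)$ satisfies $\la w',u'-\bar z\ra\ge0$. By maximality $\bar z\in S$, and Lemma \ref{opial} applies. Moreover $z_n-\widehat z_n\to0$, because $x_{n+1}-x_n\to0$ and $\tau_n\to\infty$. This proves Theorem \ref{ergodic}.

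For Theorem \ref{strong}, take a subsequence along which $Q_n/\lambda_n\to0$. In case (a), $\pi_n^i\ge\alpha\|x_n^i-u\|^2$ for some $i$ and some $\alpha>0$, so $x_n\to u$ along it. In case (b), the numbers $g_i(x_n^i)$, respectively
$$f_i(x_n^i)\le f_i(u)+\la w_i,x_n^i-u\ra+\pi_n^i,$$
are bounded above along it. A further subsequence therefore converges strongly, and its limit lies in $S_0$ by Proposition \ref{fejer} iii). In both cases, Proposition \ref{fejer} i) extends the convergence to the whole sequence.\qed

\subsection{Subdifferentials: proof of Theorem \ref{weak}(a)}
Let $\Phi_i=f_i+\varphi_i$ and $E_i=\Phi_i-\Phi_i(u)-\la w_i,\cdot-u\ra$. Then $E_i\ge0$ and $E_i(x_n^i)\le\pi_n^i$. For $\beta,\mu>0$, define
$$U_{\beta,\mu}(z)=\max(\la p,u-z\ra,0)+(E_m+\beta\Psi_m)(z)+\sum_{i<m}\min_y\big\{(E_i+\beta\Psi_i)(y)+\mu\|y-z\|^2\big\}.$$
This is a nonnegative function in $\Gamma_0(\H)$, and it does not depend on $\mu$ if $m=1$. It is nondecreasing in $\beta$ and $\mu$, and $U_{\kappa\beta,\kappa\mu}\le\kappa U_{\beta,\mu}$ for $\kappa\ge1$.

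Its zeros lie in $S_0$. Indeed, at a zero $z$ we have $\Psi_i(z)=E_i(z)=0$ for all $i$, and $\la p,z\ra\ge\sigma_C(p)$. These relations give $z\in C$, $w_i\in\partial\Phi_i(z)=T_iz$ and $p\in N_C(z)$.

Write $U_n=U_{\beta_n,1/\lambda_n}$. The next lemma shows that a whole cycle is an approximate proximal step for $U_n$.

\begin{lem}\label{cycle}
We have $\lambda_nU_n(x_{n+1})\le m^2Q_n$. Moreover, with $K$ independent of $z$,
$$\la x_n-x_{n+1},z-x_{n+1}\ra\le\lambda_nU_n(z)+KQ_n\qquad\text{for all }z\in\H .$$
\end{lem}

\begin{proof}
For the first bound, take $y=x_n^i$ in the $i$th minimum.

For the second, put $\xi^i=r_n^i-\lambda_nw_i$. Use \eqref{step}, \eqref{F1} and the subgradient inequalities, and drop the nonpositive term $-\lambda_n(E_i+\beta_n\Psi_i)(x_n^i)$. For every $y$, this gives
\begin{equation}\label{blocky}
\la\xi^i,y-x_n^i\ra\le\lambda_n(E_i+\beta_n\Psi_i)(y)+\|r_n^i\|^2 .
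\end{equation}
If $i<m$, then $\lambda_n^2\le\rho_n$, so $\|\xi^i\|^2\le KQ_n$. Writing $z-x_{n+1}=(y-x_n^i)+(z-y)+(x_n^i-x_{n+1})$ and using Young's inequality, we obtain
$$\la\xi^i,z-x_{n+1}\ra\le\lambda_n(E_i+\beta_n\Psi_i)(y)+\|y-z\|^2+KQ_n .$$
Minimize over $y$, sum over $i<m$, and add \eqref{blocky} for $i=m$ and $y=z$. It remains to note that $\sum_i\xi^i=x_n-x_{n+1}+\lambda_np$ and $-\lambda_n\la p,z-x_{n+1}\ra=\lambda_n\la p,u-z\ra+s_n$.
\end{proof}

\begin{lem}\label{shadow}
There are points $\tilde x_n$ such that $\tilde x_n-x_{n+1}\to0$ and $U_n(\tilde x_n)\to0$.
\end{lem}

\begin{proof}
Let $\delta,\kappa$ be temperedness constants for $(\beta_n)$ and, if $m\ge2$, for $(1/\lambda_n)$. Fix $n$ with $\tau_n>\delta$, and let $k=k(n)$ be the least index with $\tau_n-\tau_k\le\delta$. Then $1\le k\le n$ and $\lambda_k+\dots+\lambda_n>\delta$. Also $k(n)\to\infty$ as $n\to\infty$. For $k\le j\le n$, put
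$$\bar\beta_j=\max_{j\le l\le n}\beta_l,\qquad\bar\mu_j=\max_{j\le l\le n}\frac1{\lambda_l},\qquad V_j=U_{\bar\beta_j,\bar\mu_j}.$$
Then $V_k\ge\dots\ge V_n=U_n$, and temperedness gives $U_j\le V_j\le\kappa U_j$.

Define $y_k=x_k$ and $y_{j+1}=\prox_{2\lambda_jV_j}(y_j)$ for $k\le j\le n$. A proximal step does not increase the value, so $V_{j+1}(y_{j+2})\le V_{j+1}(y_{j+1})\le V_j(y_{j+1})$ for $j<n$. Hence
\begin{equation}\label{mono}
V_j(y_{j+1})\ge U_n(y_{n+1})\qquad(k\le j\le n).
\end{equation}
The subgradient inequality at $y_{j+1}$ reads
$$\la y_j-y_{j+1},x_{j+1}-y_{j+1}\ra\le2\lambda_jV_j(x_{j+1})-2\lambda_jV_j(y_{j+1}).$$
By Lemma \ref{cycle}, we have $\lambda_jV_j(x_{j+1})\le\kappa m^2Q_j$ and
$$\la x_j-x_{j+1},y_{j+1}-x_{j+1}\ra\le\lambda_jV_j(y_{j+1})+KQ_j .$$
Add the last two displays. With $d_j=x_j-y_j$, the left-hand sides sum to $\la d_{j+1}-d_j,d_{j+1}\ra$, so
$$\tfrac12\|d_{j+1}\|^2-\tfrac12\|d_j\|^2+\lambda_jV_j(y_{j+1})\le KQ_j .$$
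Sum over $k\le j\le n$, and use $d_k=0$ and \eqref{mono}:
$$\tfrac12\|x_{n+1}-y_{n+1}\|^2+\delta\,U_n(y_{n+1})\le K\sum_{j\ge k(n)}Q_j .$$
The right-hand side tends to $0$, so we may take $\tilde x_n=y_{n+1}$.
\end{proof}

The sequence $(\beta_n)$ is bounded away from zero, and so is $(1/\lambda_n)$ if $m\ge2$. Thus $U_n\ge U_{\beta,\mu}$ for some fixed $\beta,\mu>0$. By Lemma \ref{shadow} and weak lower semicontinuity, every weak cluster point of $(x_n)$ is a zero of $U_{\beta,\mu}$, and so lies in $S_0$. Lemma \ref{opial} with $Z=S_0$ concludes the proof.\qed

\subsection{Operators without a potential: proof of Theorem \ref{weak}(b)}
Let $I_n=[\tau_{n-1},\tau_n)$. Let $x(\cdot)$ be the continuous curve that is affine on each $I_n$ and satisfies $x(\tau_{n-1})=x_n$. Its derivative on the interior of $I_n$ is $-\sum_ir_n^i/\lambda_n$. Define $\Q(t)=Q_n/\lambda_n$ for $t\in I_n$, so that $\int_0^\infty\Q<\infty$. The following lemma does not use property (D).

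\begin{lem}\label{unif}
If $t_n\to\infty$ and $0\le\theta_n\to0$, then $x(t_n+\theta_n)-x(t_n)\to0$.
\end{lem}

\begin{proof}
Let $\delta,\kappa$ serve for all four tempered sequences. Choose $t_*$ such that $\lambda_n\le\delta/2$ whenever $I_n$ meets $[t_*,\infty)$. Let $t\ge t_*$ and $0\le\theta\le\delta/2$, with $t\in I_k$ and $t+\theta\in I_n$. Then $\tau_n-\tau_k\le\delta$, so $\lambda_n/\lambda_k$ and $\beta_n/\beta_k$ lie in $[1/\kappa,\kappa]$.

By \eqref{step}, \eqref{F1} and the subgradient inequality for $g_i$,
$$\Big\la\frac{r_k^i}{\lambda_k},x_n^i-x_k^i\Big\ra\le\la a_k^i,x_n^i-x_k^i\ra+\varphi_i(x_n^i)+\beta_k\Psi_i(x_n^i)+\frac{\|r_k^i\|^2}{\lambda_k}.$$
Add the same inequality with $k$ and $n$ exchanged. The monotonicity of $A_i$ and the bounds on $\beta_n/\beta_k$ give
\begin{equation}\label{shift}
\Big\la\frac{r_k^i}{\lambda_k}-\frac{r_n^i}{\lambda_n},x_n^i-x_k^i\Big\ra\le K\big(\Q(t)+\Q(t+\theta)\big).
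\end{equation}
The vectors $x_n^i-x_k^i$ and $x(t+\theta)-x(t)$ differ by at most $\sqrt{mR_k}+\sqrt{mR_n}$. By the bounds on $\lambda_n/\lambda_k$, replacing the first by the second in \eqref{shift} costs at most $K(R_k/\lambda_k+R_n/\lambda_n)$. Summing over $i$, we find
$$\frac d{dt}\|x(t+\theta)-x(t)\|^2\le K\big(\Q(t)+\Q(t+\theta)\big)\qquad\text{for a.e. }t\ge t_*,$$
with $K$ independent of $\theta$. Therefore, for $t\ge s\ge t_*$,
$$\|x(t+\theta)-x(t)\|^2\le\|x(s+\theta)-x(s)\|^2+2K\int_s^\infty\Q .$$
Take $t=t_n$ and $\theta=\theta_n$, let $n\to\infty$, and then let $s\to\infty$.
\end{proof}

Set $\theta_n=\big(\frac1n+\int_{\tau_{n-1}}^\infty\Q\big)^{1/2}$, which tends to $0$. The mean of $\Q$ over $[\tau_{n-1},\tau_{n-1}+\theta_n]$ is less than $\theta_n$. So there is an index $j(n)\ge n$ with
$$\tau_{j(n)-1}-\tau_{n-1}\le\theta_n\qquad\text{and}\qquad Q_{j(n)}/\lambda_{j(n)}\le\theta_n .$$
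Lemma \ref{unif} gives $x_{j(n)}-x_n\to0$. By Proposition \ref{fejer} iii), every weak cluster point of $(x_n)$ lies in $S_0$, and Lemma \ref{opial} applies.\qed

\begin{rem}\label{coco}
Theorem \ref{weak}(b) remains true if a $1/L$-cocoercive operator $B_i:\H\to\H$ is added to $\nabla\varphi_i$, both in $T_i$ and in the forward step. Three changes are needed. First, normalize so that $B_iu=0$. Then
$$\la B_ix_n^{i-1},x_n^i-u\ra\ge\tfrac1{2L}\|B_ix_n^{i-1}\|^2-\tfrac L2\|r_n^i\|^2 .$$
Since $\lambda_n\to0$, Lemma \ref{basic} holds for large $n$, with a smaller $\eta$ and with $\frac1{2L}\|B_ix_n^{i-1}\|^2$ added to $\pi_n^i$. Second, in Proposition \ref{fejer} iii) this term gives $B_i\bar x=0$, by weak-strong closedness. Third, as in \eqref{F2}, the additional term on the left of \eqref{shift} is at most $\frac L4\|r_n^i-r_k^i\|^2$, which the right-hand side absorbs.
\end{rem}

\subsection{Rates: proof of Theorem \ref{rates}}
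The argument is modelled on the classical Lyapunov function $t^2\|\dot x\|^2+2t(\Phi(x)-\min\Phi)+\|x-u\|^2$ of a gradient flow. All estimates are for large $n$.

\emph{Step 1: the values.} The functions $\Theta_n/\lambda_n$ are nondecreasing in $n$. Hence $\eps_n(tp)/\lambda_n$ is nonincreasing, and so is $\eps_n(tp)$. Since a nonincreasing summable sequence is $o(1/n)$,
\begin{equation}\label{small}
\eps_n(tp)+\rho_n=o(1/n)\qquad\text{for every }t>0 .
\end{equation}
By (H) i), $\Phi(u)=\min_C\Phi$. Moreover,
\begin{equation}\label{gap}
\lambda_n\Big[\sum_i\Phi_i(x_n^i)-\Phi(u)\Big]=\lambda_n\sum_iE_i(x_n^i)-s_n+\lambda_n\sum_{i<m}\la w_i,x_n^i-x_{n+1}\ra=O(Q_n).
\end{equation}
Set
$$F_n=\sum_i\big[\varphi_i(x_n^{i-1})+f_i(x_n^i)-f_i(u)\big],\qquad G_n=\sum_i\big[\psi_i(x_n^{i-1})+g_i(x_n^i)\big].$$
By \eqref{F3}, $h_n^i(x_n^{i-1})\le2Q_n$. Together with \eqref{gap}, this gives
\begin{equation}\label{upper}
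\lambda_n|F_n|+\gamma_nG_n\le KQ_n .
\end{equation}
Next, $\lambda_nF_n\ge\lambda_n\sum_i\la w_i,x_n^i-u\ra\ge-s_n-K(R_n+\rho_n)$. Also $\gamma_n\sum_i\Psi_i(x_n^i)\le2\gamma_nG_n+2R_n$ by \eqref{F3}. So \eqref{fenchel} gives, for $t\ge1$,
\begin{equation}\label{lower}
\lambda_nF_n+\tfrac2t\gamma_nG_n\ge-K\big(R_n+\rho_n+\eps_n(tp)\big).
\end{equation}

\emph{Step 2: two consecutive cycles.} Let $\theta_n=1-\alpha/n$, $\mu_n=\lambda_{n+1}-\theta_n\lambda_n$ and $\nu_n=\gamma_{n+1}-\theta_n\gamma_n$. By \eqref{regular}, we can fix $\alpha\ge2$ so large that
\begin{equation}\label{munu}
\begin{aligned}
\lambda_n&\le n\mu_n\le K\lambda_n,&\qquad|\mu_{n+1}-\mu_n|&\le K\lambda_{n+1}/n^2,\\
\gamma_n&\le n\nu_n\le K\gamma_n,&|\nu_{n+1}-\nu_n|&\le K\gamma_{n+1}/n^2 .
\end{aligned}
\end{equation}
Put $v_n=x_{n+1}-x_n$ and $\Delta^i=x_{n+1}^i-x_n^i$, so that $\Delta^0=v_n$ and $\Delta^m=v_{n+1}$. Put also $d^i=r_{n+1}^i-r_n^i=\Delta^{i-1}-\Delta^i$ and $D_n=\sum_i\|d^i\|^2$. Expanding $\|\Delta^i+d^i\|^2$ and summing over $i$ gives
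\begin{equation}\label{vel}
\|v_{n+1}\|^2=\|v_n\|^2-D_n-2\sum_i\la r_{n+1}^i-\theta_nr_n^i,\Delta^i\ra+\frac{2\alpha}n\sum_i\la r_n^i,\Delta^i\ra .
\end{equation}
Since $\sum_ir_n^i=-v_n$ and $\|\Delta^i-v_n\|\le\sqrt{mD_n}$, the last sum is at most $-\|v_n\|^2+m\sqrt{R_nD_n}$.

For the other sum, let $\chi^i=h_{n+1}^i-\theta_nh_n^i=\mu_n\varphi_i+\nu_n\psi_i$. By \eqref{step},
\begin{align*}
r_{n+1}^i-\theta_nr_n^i={}&\theta_n\big[\nabla h_n^i(x_{n+1}^{i-1})-\nabla h_n^i(x_n^{i-1})\big]+\theta_n\big[\lambda_n(a_{n+1}^i-a_n^i)+\gamma_n(b_{n+1}^i-b_n^i)\big]\\
&+\nabla\chi^i(x_{n+1}^{i-1})+\mu_na_{n+1}^i+\nu_nb_{n+1}^i .
\end{align*}
The function $\chi^i$ is convex, satisfies $0\le\chi^i\le(K/n)h_{n+1}^i$, and has a $(K/n)$-Lipschitz gradient. By \eqref{F3}, $\|\nabla\chi^i(x_{n+1}^{i-1})\|^2\le KQ_{n+1}/n^2$. Now take the inner product with $\Delta^i=\Delta^{i-1}-d^i$. Use \eqref{F2} for the first bracket, monotonicity for the second, and subgradient inequalities for the last three terms:
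$$\sum_i\la r_{n+1}^i-\theta_nr_n^i,\Delta^i\ra\ge-\frac\Lambda4D_n-\frac Kn\sqrt{Q_{n+1}D_n}+\mu_n(F_{n+1}-F_n)+\nu_n(G_{n+1}-G_n).$$
Let $W_n=\|v_n\|^2+2\mu_nF_n+2\nu_nG_n$ and $c=(2-\Lambda)/4$. Insert both bounds in \eqref{vel} and apply Young's inequality to the square roots. With \eqref{upper} and \eqref{munu}, we obtain
$$W_{n+1}+cD_n\le W_n-\frac{2\alpha}n\|v_n\|^2+\frac K{n^2}(Q_n+Q_{n+1}),\qquad\big|W_n-\|v_n\|^2\big|\le\frac KnQ_n .$$

\emph{Step 3: conclusion.} Multiply by $(n+1)^2$. Since $(2n+1)W_n\le3n\|v_n\|^2+KQ_n$ and $\alpha\ge2$,
$$(n+1)^2W_{n+1}+cn^2D_n+n\|v_n\|^2\le n^2W_n+K(Q_n+Q_{n+1}).$$
So $n^2W_n$ has a limit in $[-\infty,\infty)$. The limit is finite, because $n^2W_n\ge-KnQ_n$ and $\liminf nQ_n=0$. Consequently $\sum n^2D_n<\infty$ and $\sum n\|v_n\|^2<\infty$. Then $\sum n|W_n|<\infty$, which forces $n^2W_n\to0$.

Since $r_n^i\to0$, the Cauchy--Schwarz inequality gives
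$$\|r_n^i\|\le\sum_{j\ge n}\sqrt{D_j}\le\Big(\sum_{j\ge n}j^2D_j\Big)^{1/2}\Big(\sum_{j\ge n}j^{-2}\Big)^{1/2}=o(n^{-1/2}).$$
Thus $R_n=o(1/n)$. Use \eqref{lower} with $t$ so large that $n\mu_n\le t\lambda_n/2$. By \eqref{munu} and \eqref{small}, we get $\liminf n^2(\mu_nF_n+\nu_nG_n)\ge0$. Hence $n\|v_n\|\to0$.

Finally, Lemma \ref{basic} and the boundedness of $(x_n)$ give
$$Q_n\le K\big(\|v_n\|+\eps_n(tp)+\rho_n\big)=o(1/n)$$
for the value of $t$ in that lemma. The remaining rates follow from \eqref{gap} and the definition of $Q_n$.\qed

\subsection{The counterexample: proof of Theorem \ref{counter}}
The notation of this subsection is independent of the preceding ones. Let $X$ have an orthonormal basis $(e_k)_{k\ge0}$, and let $\H=X\times\R$ and $C=X\times\{0\}$. We write the iterates as $(x_n,0)$ and the intermediate points as
$$y_n=(x_{n+1},s_n)=\prox_{\lambda_nf}(x_n,0).$$
The iterates will spend a long time on the ray through each $e_k$, $k\ge1$, and visit the ray through $e_0$ briefly in between.

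\emph{Step 1: a polygonal line.} Let $\vartheta_k=\pi/2^{k+2}$. We define vertices $q_1=e_1,q_2,\dots$, with edges $[q_j,q_{j+1}]$ grouped in legs $k=1,2,\dots$. Leg $k$ starts at a positive multiple of $e_k$. Its first edge is \emph{radial}: the direction of the vertex does not change. Along each of the next $2^{k+1}$ edges the direction turns by $\vartheta_k$, from $e_k$ to $e_0$. Along the last $2^{k+1}$ edges it turns in the same way from $e_0$ to $e_{k+1}$. On every edge of leg $k$ we require $\|q_{j+1}\|=\|q_j\|\cos^2\vartheta_k$.

Since $\sum2^k\vartheta_k^2<\infty$, the norms decrease to some $\varrho>0$. Also $\la q_j-q_{j+1},q_{j+1}\ra>0$ for all $j$. If edge $j$ is the radial edge of leg $k$, then
\begin{equation}\label{trig}
\la q_l-q_{l+1},e_k\ra\le0\qquad\text{for }l\le j-2 .
\end{equation}
Indeed, among these edges only those turning from $e_0$ to $e_k$ have an $e_k$-component. For them, use $\cos(\alpha+\vartheta)\le\cos\alpha-\sin^2\vartheta\le\cos\alpha\cos^2\vartheta$, valid for $0\le\vartheta\le\alpha\le\pi/2$.

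\emph{Step 2: affine functions.} There will be one stage of iterations per edge. Stage $j$ starts at a point $\hat q_j$. This point equals $q_j$, unless edge $j-1$ is radial, in which case it lies on that edge. Let $q_j'$ be the positive multiple of $q_j$ with norm $(\|q_j\|+\|q_{j+1}\|)/2$. For a positive integer $M_j$, put $a_j=M_j(\hat q_j-q_{j+1})$ and
\begin{align*}
c_j&=\la a_j,q_{j+1}\ra,&J_j&=[q_j,q_j']&&\text{if edge $j$ is radial},\\
c_j&=\la a_j,q_{j+1}'\ra,&J_j&=[\hat q_j,q_{j+1}]&&\text{otherwise}.
\end{align*}
We have $\la\hat q_j-q_{j+1},q_{j+1}\ra\ge\la q_j-q_{j+1},q_{j+1}\ra>0$. It follows that
$$c_j>0,\qquad\|a_j\|\le2M_j,\qquad\la a_j,\cdot\ra-c_j\ge M_j\delta_j\ \text{ on }J_j,$$
where $\delta_j>0$ depends only on the polygonal line. We can therefore fix in advance integers $1=M_0<M_1<\cdots$ with $M_j\delta_j\ge2M_{j-1}+1$.

Let $\lambda_j^-$ be the last step size used before stage $j$, with $\lambda_1^-=1$. It will be the reciprocal of an integer. Set
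$$\nu_j=3M_j/\lambda_j^-,\qquad\ell_j(x,s)=\la a_j,x\ra-c_j-\nu_js,\qquad\ell_0(x,s)=-s .$$

\emph{Step 3: the stages.} Start from $x_1=q_1$. In stage $j$ we define $y_n=\prox_{\lambda_n\phi_j}(x_n,0)$, with $\phi_j$ as follows.

If edge $j$ is not radial, take $\phi_j=\ell_j$ and make $\nu_j^2/M_j$ iterations with step $\nu_j^{-2}$. Then $y_n=(x_n-\lambda_na_j,1/\nu_j)$. The iterates run along $J_j$ and end exactly at $q_{j+1}$.

If edge $j$ is radial, take $\phi_j=\max(\ell_0,\ell_j)$. For $l=1,\dots,L_j$ in turn, make $(l\nu_j)^2$ iterations with step $(l\nu_j)^{-2}$. The integer $L_j\ge1$ is chosen below. Here
$$x_{n+1}=x_n-t_n\lambda_na_j,\qquad s_n=\lambda_n(1-t_n+t_n\nu_j),\qquad t_n\in[0,1].$$
If $t_n>0$, then $\ell_j(y_n)\ge\ell_0(y_n)$, so $\la a_j,x_{n+1}-q_{j+1}\ra\ge0$. The iterates thus stay on the edge, as announced in Step 2.

In both cases, $\|x_{n+1}\|\le1$ and $\lambda_n\le s_n\le1/\nu_j$. The steps are nonincreasing. A radial stage contributes $L_j$ to $\sum\lambda_n$, so this series diverges. Each stage contributes at most $2\nu_j^{-2}$ to $\sum\lambda_n^2$, and $\nu_j\ge3j$, so this series converges.

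Let $j<j'$ be consecutive radial indices. Once the stages before $j$ are fixed, $\nu_{j'}$ is a monomial in $L_j$. Choose $L_j$ so large that $\nu_{j'}^2\le e^{L_j}$. Then $\lambda_ne^{\tau_n}\ge1$ in the stages strictly between $j$ and $j'$, and $\lambda_ne^{\tau_n}\ge\min_{l\ge1}e^{l-1}/l^2>\frac12$ in stage $j'$. Hence $\inf\lambda_ne^{\tau_n}>0$.

\emph{Step 4: one function for all the stages.} Let $f_0=\sup_{l\ge0}\ell_l$. Since $f_0(0,0)=0$, we have $f_0\in\Gamma_0(\H)$. We claim that $f_0(y_n)=\phi_j(y_n)$ during stage $j$.

For $l>j$ we have $s_n\ge\lambda_l^-$, so $\ell_l(y_n)\le2M_l-\nu_ls_n\le\ell_0(y_n)$. It remains to treat $0\le l<j$. If $x_{n+1}\in J_j$, then
\begin{equation}\label{large}
\ell_j(y_n)\ge M_j\delta_j-1\ge2M_{j-1}\ge\ell_l(y_n).
\end{equation}
Otherwise edge $j$ is radial and $x_{n+1}\in[q_j',q_{j+1}]$. Then $\la a_l,x_{n+1}\ra\le c_l$ for $1\le l<j$: for $l=j-1$ by the definition of $c_l$, and for $l\le j-2$ by \eqref{trig}. So $\ell_l(y_n)\le\ell_0(y_n)\le\phi_j(y_n)$, and the claim is proved.

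Consequently $y_n=\prox_{\lambda_nf}(x_n,0)$ for every $f\in\Gamma_0(\H)$ such that $f\ge f_0$ with equality at all the $y_n$.

\emph{Step 5: maximality.} Let $F=f_0(\cdot,0)$. Then $F\ge0=F(0)$ and $F^*\ge0$. Fix $\xi$ with $F^*(\xi)<\infty$. We claim that
\begin{equation}\label{minor}
\la\xi,x_{n+1}\ra-F^*(\xi)-s_n\le f_0(y_n)\qquad\text{for all large }n .
\end{equation}
In the nonradial stages this holds because $f_0(y_n)\to\infty$ there, by \eqref{large}. In the radial stage of leg $k$ we have $f_0(y_n)\ge-s_n$ and $x_{n+1}\in[0,e_k]$. So it suffices that $\la\xi,e_k\ra\le F^*(\xi)$ for large $k$. This is clear if $F^*(\xi)>0$. If $F^*(\xi)=0$, then $\la\xi,\cdot\ra\le F$. For $k\ge1$, only finitely many $a_l$ have an $e_k$-component, and all $c_l$ are positive. Hence $F(te_k)=0$ for small $t>0$, and $\la\xi,e_k\ra\le0$. This proves \eqref{minor}.

Since every $s_n$ is positive, there is $\nu_\xi\ge1$ such that $\ell_\xi(x,s)=\la\xi,x\ra-F^*(\xi)-\nu_\xi s$ satisfies $\ell_\xi(y_n)\le f_0(y_n)$ for \emph{all} $n$. Let $f$ be the supremum of $f_0$ and all the $\ell_\xi$. Then $f(\cdot,0)=F$ and $f(y_n)=f_0(y_n)$. By Step 4, $f$ generates our sequence.

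If $\xi\in\partial F(x)$, then $\ell_\xi$ touches $f$ at $(x,0)$, so $(\xi,-\nu_\xi)\in\partial f(x,0)$. As $N_C(x,0)=\{0\}\times\R$, we get
$$(\partial f+N_C)(x,0)\supset\partial F(x)\times\R=\partial(f+\delta_C)(x,0).$$
The reverse inclusion always holds. So $\partial f+N_C=\partial(f+\delta_C)$ is maximal monotone, and the origin is a zero of it.

Finally, in leg $k$ the iterates pass through positive multiples of $e_k$ and of $e_0$, whose norms tend to $\varrho$. Thus $0$ and $\varrho e_0$ are distinct weak cluster points of $(x_n)$.\qed

\end{document}
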